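\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\S}{\mathbb{S}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Between the Rich and Kernel Regimes: The Dynamic Scaling Path of 2-Layer ReLU Networks Is Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scale of the initialization is commonly viewed as a dial that moves a trained network from the rich regime to the kernel regime.
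Neumayer, Chizat, and Unser confirmed this picture for a static model of training, the scaling path, and observed numerically that gradient descent behaves alike.
In this paper, we ask which curves the limit of gradient flow can trace as the scale varies.
For infinite-width 2-layer ReLU networks with the square loss, we show that it can approximate every continuous curve of functions.
More precisely, we construct one teacher, of arbitrarily small variation norm and tangent-kernel norm, with the following property.
Given a compact interval of scales and a continuous family of functions $g_\alpha$ on a test set, there is a single finite sample of the teacher on which, for each scale $\alpha$ in the interval, gradient flow converges to an interpolant that is uniformly close to $g_\alpha$.
The scaling path of the same sample stays close to zero.
The construction uses three additional input coordinates and applies to isotropic, compactly supported initializations whose output weights stay away from zero.
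It persists under perturbations of the data and at large finite width.
\end{abstract}

\section{Introduction}\label{sec:Intro}

An over-parameterized neural network (NN) can fit its training data in many ways, and the size of the initial weights influences which fit is found.
Large weights lead to the kernel regime \cite{Jacot,COB}, while small weights lead to the rich regime, where features are learned \cite{Woodworth}.
Since actual training takes place at some finite and positive scale, one would like to know what happens in between.

Let us consider infinite-width 2-layer ReLU NNs
\begin{equation}
f_\mu(x)=\int_{\R^{1+d}} a\,(b\cdot x)^+\dx\mu(a,b),\qquad x\in\R^d,
\end{equation}
where $\mu$ is a probability measure with finite second moment.
A sample $D=(x_i,y_i)_{i=1}^n$ defines the loss $\mathcal L=\frac12\sum_i(y_i-f_\mu(x_i))^2$.
We fix an initialization $\mu_0$ and write $\mu_0^\alpha$ for its image under $w\mapsto\alpha w$.
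For interpolation, the \emph{scaling path} of Neumayer, Chizat, and Unser \cite{NCU} is
\begin{equation}\label{eq:static}
\mu^*_\alpha\in\argmin_\mu\bigl\{W_2(\mu,\mu_0^\alpha): f_\mu(x_i)=y_i \text{ for all } i\bigr\},
\end{equation}
where $W_2$ is the Wasserstein metric.
They prove that the associated functions move continuously from an interpolant of least variation norm at $\alpha=0$ to the interpolant of the neural tangent kernel (NTK) at $\alpha=\infty$.

\paragraph{Dynamic Scaling Path}
Problem \eqref{eq:static} is meant as a model for the curve $\alpha\mapsto f^\alpha_\infty$, where $f^\alpha_\infty$ is the limit of the gradient flow of $\mathcal L$ started at $\mu_0^\alpha$.
We call this curve the \emph{dynamic scaling path}.
In the experiments of \cite{NCU}, the two paths resemble each other over a wide range of scales.
It is therefore natural to ask which properties the dynamic path shares with the static one.
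For labels that come from a simple teacher, one might hope that it is bounded in terms of the teacher, that it has a modulus of continuity, or that it drifts in a consistent direction as $\alpha$ decreases.

Our main result, Theorem~\ref{thm:main}, shows that none of this holds uniformly over the samples.
Let $d\ge5$ and consider the test set
\begin{equation}\label{eq:K}
K=\{(0,0,0,1)\}\times\Omega,\qquad\Omega\subset\R^{d-4}\text{ compact}.
\end{equation}
On $K$, the model is the usual NN with biases on $\Omega$.
We construct a teacher $f^\star$, which depends only on $d$, such that the following holds.
For each continuous $g\colon[\alpha_-,\alpha_+]\times K\to\R$ with $0<\alpha_-\le\alpha_+<\infty$ and each $\varepsilon>0$, there is one finite sample with labels $y_i=f^\star(x_i)$ on which gradient flow reaches zero loss and
\begin{equation}\label{eq:goal}
\max_{x\in K}\,\lvert f^\alpha_\infty(x)-g(\alpha,x)\rvert<\varepsilon\qquad\text{for all }\alpha\in[\alpha_-,\alpha_+].
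\end{equation}
Thus, the scale can act like one more input variable, on which the trained NN depends in any way that we please.
For instance, the same data can make gradient flow return one prescribed function at $\alpha=1$ and an unrelated one at $\alpha=1.001$.

\paragraph{Known Parts of the Path}
For diagonal linear networks, the whole dynamic path is known: it minimizes an explicit convex penalty that moves from $\ell^1$ to $\ell^2$ \cite{Woodworth}.
Related formulas hold for 2-layer linear networks and for a single leaky ReLU neuron \cite{Azulay}.
For wide ReLU NNs, most results concern the two ends.
On a fixed sample, large scales give the NTK interpolant \cite{Jacot,COB}.
Vanishing scales give an interpolant of least norm for orthogonal inputs \cite{BPF}, but not in general \cite{CEL}.

Several works show that the limit of gradient flow need not minimize a norm \cite{LLL,RC} or, in small nonlinear models, any useful function of the parameters \cite{VS,ZXLZ}.
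For a single ReLU neuron, the distance from the initialization is nevertheless minimized up to a factor of two \cite{VS}.
These works do not describe how the limit varies with the scale.
Closest in spirit to \eqref{eq:goal} is \cite{CMBK}, where the increases and decreases of the risk of linear regression are prescribed as the dimension grows.
Here, we prescribe the learned function itself, while the architecture and the data stay the same along the curve.

\paragraph{Idea of the Construction}
The neurons of a ReLU NN can gather in a few directions \cite{MBG}, and the resulting empty regions can trap even very wide NNs at spurious stationary points \cite{BF}.
These effects were found at small scales.
We trigger them inside thin sectors, where tiny labels suffice at any scale.
A first group of data points, the anchors, empties some of these sectors and thereby isolates small clusters of neurons.
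A second group, the probes, sees a slight curvature of the teacher, which the NN could fit cheaply only with neurons in the empty sectors.
The residuals of the probes push the neurons away from there.
Hence, the flow has to fit the probes by stretching the clusters a long way, in directions of our choice.
The stretched coordinates forget $\alpha$, whereas the remaining ones keep their initial values.
This turns each cluster into a sigmoidal unit with slope proportional to $1/\alpha$, and such units are universal in $(\alpha,x)$.

\paragraph{Outline}
Section~\ref{sec:Net} contains the setting and the approximation property of these sigmoids.
In Section~\ref{sec:Steer}, we construct the teacher and the sample, and we follow the gradient flow through a fast and a slow phase.
The main theorem and the comparison with \eqref{eq:static} are given in Section~\ref{sec:Compare}.
Section~\ref{sec:Concl} discusses the limitations of the result.

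\section{Infinite-Width Networks and Their Training}\label{sec:Net}

Throughout, $d\ge5$, and the initialization $\mu_0$ is \emph{admissible} in the following sense.
\begin{itemize}
\item \emph{Symmetry}: it is invariant under $(a,b)\mapsto(\pm a,Ob)$ for all orthogonal matrices $O$.
\item \emph{Support}: its support is compact and disjoint from $\{a=0\}$, and $b\ne0$ almost surely.
\end{itemize}
In particular, $f_{\mu_0^\alpha}=0$.
We use the variation norm
\[
\|f\|_{\mathcal F_1}=\inf\Bigl\{\int|w|^2\dx\mu:f_\mu=f\Bigr\}=2\inf\Bigl\{\int|a||b|\dx\mu:f_\mu=f\Bigr\}.
\]
A neuron $w=(a,b)$ is treated as a random vector, and ``every neuron'' means almost every one.
We write $|\cdot|$ for Euclidean norms, $\|w\|=(\E|w|^2)^{1/2}$, and $\|w\|_\infty$ for the essential supremum.

\begin{remark}
The uniform measure on $\{\pm1/\sqrt2\}\times\S^{d-1}/\sqrt2$, whose version for $d=3$ is used in the experiments of \cite{NCU}, is admissible.
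So is the uniform measure on $\{1\le|a|\le2,\ |b|\le1\}$, which is absolutely continuous as required by the continuity theorem of \cite{NCU}.
Gaussian measures are not admissible unless they are truncated.
\end{remark}

\subsection{Gradient Flows}
A \emph{gradient flow} for the sample $D$ is a random absolutely continuous path $w_t=(a_t,b_t)$, with $\|w_t\|$ locally bounded, that satisfies for almost all $t$
\begin{equation}\label{eq:GF}
\dot a=\sum_ir_i\,(b\cdot x_i)^+,\qquad\dot b=a\sum_ir_i\chi_ix_i,\qquad r_i=y_i-\E[a(b\cdot x_i)^+].
\end{equation}
Here, $\chi_i=1$ if $b\cdot x_i>0$, $\chi_i=0$ if $b\cdot x_i<0$, and $\chi_i\in[0,1]$ is arbitrary otherwise.
If $w_0$ is uniform on finitely many points, then this covers the subgradient flow of a finite-width NN in mean-field scaling.
Solutions need not be unique, and our results apply to all of them.
We write $f_w$ for the NN given by the law of $w$.

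\begin{lemma}[Basic properties]\label{lem:basic}
Let the initial law $\mu$ have compact support.
\begin{itemize}
\item[i)] A gradient flow exists. If $D^k\to D$, and if $\mu^k\to\mu$ weakly with supports in a common ball, then any associated flows have a subsequence that converges in law in $C([0,\infty),\R^{1+d})$ to a flow for $(\mu,D)$.
\item[ii)] Every flow satisfies $\dot{\mathcal L}=-\|\dot w\|^2$ for almost all $t$.
\item[iii)] If $\mathcal L\le C_0^2\|\dot w\|^2$ on an interval that starts at $t_0$, then $\mathcal L$ decays exponentially on it, and the integral of $\|\dot w\|$ over it is at most $2C_0\mathcal L(t_0)^{1/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
By Gr\"onwall's lemma, $\|w_t\|_\infty$ and $\|\dot w_t\|_\infty$ are locally bounded.
The derivative of $b\cdot x_i$ vanishes almost everywhere on its zero set.
Hence, the chain rule holds for every choice of the $\chi_i$, which gives ii).
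Under the assumption of iii), we get $\dot{\mathcal L}\le-\mathcal L/C_0^2$ and $-\frac{\mathrm d}{\mathrm dt}\sqrt{\mathcal L}\ge\|\dot w\|/(2C_0)$, which gives iii).

For the compactness in i), the residuals are bounded due to ii), so that the paths are uniformly Lipschitz on bounded intervals.
By the theorems of Prokhorov and Skorokhod, a subsequence can be realized so that it converges locally uniformly, almost surely.
The residuals then converge locally uniformly.
Along each path, the $\chi_i$ have weak-$*$ limit points, and these are valid choices in \eqref{eq:GF} for the limiting path.
For existence, we apply the same argument to smooth convex activations that agree with the ReLU outside $[-1/k,1/k]$.
For those, \eqref{eq:GF} is a locally Lipschitz differential equation in $L^\infty(\mu)$ with nonincreasing loss, which has a global solution.
\end{proof}

To apply iii), it is convenient to note that $\|\dot w\|^2\ge2\mathcal G\mathcal L$, where $\mu$ is the current law and
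\begin{equation}\label{eq:Gram}
\mathcal G(\mu,D)=\min_{|r|=1}\int_{\{b\cdot x_k\ne0\text{ for all }k\}}a^2\,\Bigl|\sum_{i:\,b\cdot x_i>0}r_ix_i\Bigr|^2\dx\mu(a,b).
\end{equation}
Extended by zero, the integrand is nonnegative and lower-semicontinuous in $(a,b,r,D)$.
Hence, $\mathcal G$ is lower-semicontinuous with respect to $D$ and the weak convergence of $\mu$.

\subsection{The Sigmoid of an Initialization}
For $(a,b)\sim\mu_0$ with $b=(b^1,\dots,b^d)$, we set
\begin{equation}\label{eq:Sigma}
\Gamma=\frac{|a|+|(b^1,b^2)|}{\bigl\||a|+|(b^1,b^2)|\bigr\|},\qquad\Sigma(t)=\E\bigl[\Gamma^2\sign(\Gamma t+b^3)\bigr].
\end{equation}
Note that $\Gamma$ is bounded and bounded away from zero.
Given $(a,b^1,b^2,|b|)$, the law of $b^3$ is symmetric and has no atoms.
Therefore, the law $\rho$ of $|b^3|/\Gamma$ under the probability measure $\Gamma^2\mu_0$ has no atoms, and $\Sigma(t)=\sign(t)\,\rho((0,|t|))$ is odd and continuous.
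The next lemma adapts the duality argument of Cybenko \cite{Cybenko} to units without biases.

\begin{lemma}[Density]\label{lem:dense}
Let $X\subset\R^d$ be compact with $X\cap(-X)=\emptyset$.
Then, the functions $x\mapsto\Sigma(\vec c\cdot x)$, $\vec c\in\R^d$, span a dense subspace of $C(X)$.
\end{lemma}
\begin{proof}
Let $m$ be a finite signed measure on $X$ that annihilates these functions.
Fix $\vec c$, and let $m_{\vec c}$ be the image of $\sign(\vec c\cdot x)\,m(\mathrm dx)$ under $x\mapsto|\vec c\cdot x|$.
It is carried by a bounded subset of $(0,\infty)$.
Testing $m$ with $\lambda\vec c$ gives $(\rho\otimes m_{\vec c})\{(r,t):r/t<\lambda\}=0$ for all $\lambda>0$.
Thus, the image of $\rho\otimes m_{\vec c}$ under $(r,t)\mapsto r/t$ is zero, and
\[
\int r^{-\mathrm iu}\dx\rho(r)\int t^{\mathrm iu}\dx m_{\vec c}(t)=0\qquad\text{for all }u\in\R.
\]
The first factor is nonzero near $u=0$.
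The function $\zeta\mapsto\int t^\zeta\dx m_{\vec c}$ is holomorphic for $\operatorname{Re}\zeta>0$, is continuous up to the imaginary axis, and vanishes on a segment of that axis.
By Schwarz reflection, it vanishes identically, so that $m_{\vec c}=0$.
In particular, $\int\sin(\vec c\cdot x)\dx m=0$ for all $\vec c$.
Hence, $m$ is even, and $X\cap(-X)=\emptyset$ forces $m=0$.
\end{proof}

\section{Steering the Gradient Flow}\label{sec:Steer}

We fix $[\alpha_-,\alpha_+]\subset(0,\infty)$ and an odd integer $J\ge3$, and we let $\delta>0$ be small.
All flows start at $w_0\sim\mu_0^\alpha$.
Every estimate in this section is uniform in $\alpha\in[\alpha_-,\alpha_+]$, in the neuron, and in the choice of the flow.
In Sections~\ref{sec:Fast} and~\ref{sec:Ref}, the symbols $O$, $o$, and $\asymp$ refer to $\delta\to0$ with $J$ fixed.

\subsection{Anchors and Teacher}
With the standard basis $\vec e_1,\dots,\vec e_d$, we define the orthonormal vectors
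\[
\vec u_1=\sqrt{1-\delta}\,\vec e_1+\sqrt\delta\,\vec e_4,\qquad\vec u_2=\sqrt{1-\delta}\,\vec e_2+\sqrt\delta\,\vec e_3,\qquad\vec u_3=\sqrt{1-\delta}\,\vec e_3-\sqrt\delta\,\vec e_2.
\]
Let $V$ be the span of $\vec u_1,\vec u_2$, let $U=V^\perp$, and let $\Pi_U$ be the orthogonal projection onto $U$.
Each $x\in K$ is orthogonal to $\vec u_3$, and its component in $V$ is $\sqrt\delta\,\vec u_1$.
We split hidden weights as $b=p+q$ with $p\in V$ and $q\in U$, and we set $\vec n(\theta)=\cos\theta\,\vec u_1+\sin\theta\,\vec u_2$.

The \emph{anchors} are indexed by $i=(j,l)$ with $j\in\{0,2,\dots,2J-2\}$ and $l\in\{-2,-1,1,2\}$.
Their inputs and labels are
\begin{equation}\label{eq:anchors}
z_i=\vec n\Bigl(\frac{\pi j}J+l\delta-\frac\pi2\Bigr),\qquad y_i=\delta^{3/2}\hat y_i,\qquad\hat y_i=-2,\,3,\,-3,\,2\quad\text{for }l=-2,-1,1,2.
\end{equation}
The \emph{type} of an anchor is $\sigma_i=-\sign y_i$.
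Its \emph{partner} $i^*$ is the other anchor with the same $j$ and the same sign of $l$, so that $\sigma_{i^*}=-\sigma_i$.

The line $\{p\in V:p\cdot z_i=0\}$ consists of two rays, which we call \emph{walls} of type $\sigma_i$.
Since $J$ is odd, the walls lie at the angles $\pi j/J+l\delta$ for all $j\in\mathbb Z/2J\mathbb Z$, and their types alternate around the circle.
They cut $V$ into the sectors listed in Table~\ref{tab:sectors}.
Each gap is bounded by the walls of two partners.

\begin{table}[t]
\centering
\begin{tabular}{l|l}
core $j$ & $|\theta-\pi j/J|<\delta$\\
gaps & $\delta<|\theta-\pi j/J|<2\delta$\\
bulk sectors & $\pi j/J+2\delta<\theta<\pi(j+1)/J-2\delta$
\end{tabular}
\caption{Sectors of $V$ in terms of the angle $\theta$ of $p$, for $j\in\mathbb Z/2J\mathbb Z$.}\label{tab:sectors}
\end{table}

\begin{lemma}[Teacher]\label{lem:teacher}
For every $\varepsilon_0>0$, there is an even, positively 1-homogeneous function $f^\star$ on $\R^d$ with $\|f^\star\|_{\mathcal F_1}\le\varepsilon_0$ and $\|f^\star\|_{H^{d/2}(\S^{d-1})}\le\varepsilon_0$ that has the following property.
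For every odd $J\ge3$, there are arbitrarily small $\delta$ such that, for all anchors $i$,
\begin{equation}\label{eq:teacher}
f^\star(z_i+\vartheta z_{i^*}+\xi)=y_i+\vartheta y_{i^*}+\sigma_i\delta^{3/2}\vartheta^2
\end{equation}
whenever $\vartheta\in\R$ and $\xi\in U$ are sufficiently small.
\end{lemma}
\begin{proof}
Let $\varphi$ be a smooth radial cutoff on $\R\times U$ that equals $1$ near the origin and is supported in the ball of radius $1/4$.
The function
\[
\Psi_i(u_0,u_1,\xi)=|u_0|\,\varphi\Bigl(\frac{u_1}{u_0},\frac\xi{u_0}\Bigr)\Bigl(\hat y_i+\hat y_{i^*}\frac{u_1}{u_0}+\sigma_i\frac{u_1^2}{u_0^2}\Bigr)
\]
is even, 1-homogeneous, and smooth away from the origin.
A smooth even function on the sphere has the form $u\mapsto\int|u\cdot v|\,\psi(v)\dx v$ with $\psi$ continuous \cite[Sect.~3.5]{Schneider}.
As there are only four profiles $\Psi_i$, their variation norms are bounded in terms of $d$.
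We set
\[
f_i(\lambda z_i+\vartheta z_{i^*}+\xi)=\sqrt\delta\,\Psi_i(\delta\lambda,\delta\vartheta,\xi).
\]
This function satisfies \eqref{eq:teacher}.
The linear map $x\mapsto(\delta\lambda,\delta\vartheta,\xi)$ has bounded norm, so that $\|f_i\|_{\mathcal F_1}\le C\sqrt\delta$.
On the sphere, $f_i$ is supported within distance $0.9\,\delta$ of $\pm z_i$, and its derivatives of order $k$ are at most $C_k\delta^{3/2-k}$.
Hence, $\|f_i\|_{H^k}\le C_k\delta^{1+d/2-k}$, and interpolation gives $\|f_i\|_{H^{d/2}}\le C\delta$.

Now, choose a sequence $J_n$ that contains each odd $J\ge3$ infinitely often.
Choose $\delta_n$ with $\delta_{n+1}\le\delta_n/4$ such that $\sum_nJ_n\sqrt{\delta_n}$ is sufficiently small, and let $f^\star$ be the sum of all $f_i$ over all pairs $(J_n,\delta_n)$.
The norm bounds follow.
The points $\pm z_i$ of the $n$th pair are at mutual angles of at least $\delta_n$ and at distance exactly $\sqrt{\delta_n}$ from the span of $\vec e_1,\vec e_2$.
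Therefore, only one term of the sum is nonzero near a given anchor.
\end{proof}

\begin{remark}\label{rem:NTK}
The NTK of an admissible $\mu_0$ is a combination, with positive coefficients, of the same two kernels as for Gaussian weights.
Its eigenvalues on the spherical harmonics of even degree $k$ are thus positive and of order $k^{-d}$ \cite{Bach,BM}.
Hence, the NTK norm of $f^\star$ is at most a constant times $\varepsilon_0$, and the teacher is simple from the viewpoint of both ends of \eqref{eq:static}.
\end{remark}

\subsection{Fast Phase}\label{sec:Fast}
We first train on the anchors alone.
For a neuron in a given sector, its \emph{own} wall is the one of type $\sign a$, and the other wall is its \emph{opposite} wall.
We denote their outer unit normals by $\nu$ and $\tilde\nu$.
The \emph{home} of a neuron is the sector that contains $p_0$, unless this is a gap.
In that case, it is the sector on the other side of its own wall.
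We speak of core neurons and bulk neurons accordingly.

The home depends only on $\sign a_0$ and on the angle of $p_0$, which are independent of $(|a_0|,|p_0|,q_0)$.
Each core is the home of a fraction $P=3\delta/(2\pi)$ of the neurons.
In agreement with \eqref{eq:Sigma}, we write $\Gamma=(|a_0|+|p_0|)/\||a_0|+|p_0|\|$, which is invariant under scaling.

\begin{proposition}[Emptying the gaps]\label{prop:fast}
For small $\delta$, the flow for the anchors is unique.
It converges exponentially in $\|\cdot\|_\infty$ to an interpolant $w^\circ=(a^\circ,p^\circ+q_0)$ with the following properties.
\begin{itemize}
\item[i)] Its law is invariant under the rotation of $p$ by $\pi/J$, under $(a,\theta)\mapsto(-a,-\theta)$, and under orthogonal maps of $q$.
\item[ii)] Each core neuron lies on its own wall, and both $|a^\circ|$ and $|p^\circ|$ equal $(1+o(1))B_0\Gamma$. The number $B_0\asymp\delta^{-1/4}$ does not depend on $\alpha$.
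\item[iii)] Each bulk neuron lies in the closure of its home and satisfies $|w^\circ-w_0|=O(\sqrt\delta)$ and $p^\circ\cdot\tilde\nu\le-c\sqrt\delta$. If it started in a gap, then it lies on its own wall.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{Step 1: Confinement.}
Let $e$ be the vector of the residuals at the anchors, and let $h_e(p)=\sum_ie_i(p\cdot z_i)^+$.
We call $e$ \emph{alternating} if the sign of $h_e$ along each wall is the type of that wall.
Suppose that this holds, and consider a neuron of sign $\sigma$ in a sector of angle $\varphi<\pi/2$.
Let $v$ be the gradient of $h_e$ in the sector, and let $\vec n$ and $\tilde{\vec n}$ be the unit vectors along the own and the opposite wall.
From $\nu\sin\varphi=\vec n\cos\varphi-\tilde{\vec n}$ and $\tilde\nu\sin\varphi=\tilde{\vec n}\cos\varphi-\vec n$, we obtain
\begin{equation}\label{eq:normal}
\sigma v\cdot\nu=\frac{|h_e(\vec n)|\cos\varphi+|h_e(\tilde{\vec n})|}{\sin\varphi}>0,\qquad
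\sigma v\cdot\tilde\nu=-\frac{|h_e(\tilde{\vec n})|\cos\varphi+|h_e(\vec n)|}{\sin\varphi}<0.
\end{equation}
Thus, each wall attracts the neurons of its type from both sides.
A neuron that reaches its own wall stays there and moves with $\dot p=|a||h_e(\vec n)|\,\vec n$.
Both before and after that time, $p\cdot\tilde\nu$ decreases, so that $p$ never reaches the origin.
As long as $e$ is alternating and $a\ne0$, the neuron remains in the closure of its initial sector and solves
\begin{equation}\label{eq:confined}
\dot a=v\cdot p,\qquad\dot p=av-R\nu,\qquad\dot q=0,
\end{equation}
where $R\ge0$, and $R=0$ unless $p\cdot\nu=0$.

Consider two such flows $w,\hat w$ that are coupled through $w_0=\hat w_0$.
As usual for reflected dynamics, $(R-\hat R)\,\nu\cdot(p-\hat p)\ge0$.
Since $|e-\hat e|\le C\|w-\hat w\|_\infty$, we get
\begin{equation}\label{eq:compare}
\frac{\mathrm d}{\mathrm dt}|w-\hat w|\le C\|w-\hat w\|_\infty,
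\end{equation}
where $C$ depends on $\delta$ and on the time interval.
Fix one flow, and let $[0,t_{\max})$ be the maximal interval on which its residual is alternating and $\operatorname{ess\,inf}|a|>0$.
By \eqref{eq:compare} and continuity, the flow is unique on this interval and is a function of $w_0$.

\emph{Step 2: Reduction to two variables.}
Call $e$ \emph{symmetric} if $e_{(j,\pm l)}=\pm e_l$ for $l=1,2$, and identify it with $(e_1,e_2)$.
For such $e$, we have $\sum_ie_iz_i=0$ and hence $h_e(p)=\frac12\sum_ie_i|p\cdot z_i|$.
The function $h(\theta)=h_e(\vec n(\theta))$ is odd and has the periods $\pi$ and $2\pi/J$, hence also the period $\pi/J$.
It vanishes at $0$ and at $\theta_J=\pi/(2J)$.
In between, $h''+h$ consists of the point masses $e_1$ at $\delta$ and $e_2$ at $2\delta$.
The Green function of $-(h''+h)$ on $[0,\theta_J]$ is $\sin(\min(s,t))\sin(\theta_J-\max(s,t))/\sin\theta_J$.
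For $k=(h(\delta),-h(2\delta))$, this gives
\[
k=-\mathsf S\mathsf Ge,\qquad\mathsf S=\diag(1,-1),\qquad\mathsf G=\mathsf G^T=\delta\begin{pmatrix}1&1\\1&2\end{pmatrix}+O(\delta^2).
\]
A symmetric $e$ is alternating if and only if $k_1,k_2>0$.
We can write $h_e=k_1H_1+k_2H_2$, where $H_l$ is linear on each sector, equals the type at the unit vectors of the walls with offset $\pm l\delta$, and vanishes on the other walls.

Initially, $e=y$ is symmetric and $k(0)=\delta^{5/2}((1,1)+O(\delta))$, so that $t_{\max}>0$.
The sample and $\mu_0^\alpha$ are invariant under the rotation of $V$ by $2\pi/J$, and under a reflection of $V$ combined with a sign change of $a$ and of the labels.
By uniqueness, $e$ stays symmetric.
The symmetries of $h$ then show that i) holds at all times.
Let $m_l=\E[aH_l(p)]$.
The identity $\E[ah_e(p)]=\sum_ie_if_w(z_i)$, used for all symmetric $e$, shows that the symmetric vector of the values $f_w(z_i)$ equals $-\mathsf G\mathsf Sm/(2J)$.
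Consequently, $k=\mathsf Q(m^\star-m)$ with
\begin{equation}\label{eq:Q}
\mathsf Q=\frac{\mathsf S\mathsf G^2\mathsf S}{2J}=\frac{\delta^2}{2J}\begin{pmatrix}2&-3\\-3&5\end{pmatrix}+O(\delta^3),\qquad m^\star=2J\sqrt\delta\begin{pmatrix}8\\5\end{pmatrix}+O(\delta^{3/2}).
\end{equation}
Neither depends on $\alpha$.
As $\mathsf Q^{-1}$ has positive entries, it holds that $m_l<m_l^\star$ on $[0,t_{\max})$.

\emph{Step 3: Transport.}
Let $t_*=C_*\delta^{-1/2}$.
As long as $t\le t_*$ and $k_l/\delta^{5/2}\in[\frac12,2]$, the quantities $a$ and $|p|$ change by $O(\delta^2)$, and the neurons in the bulk sectors move by $O(\delta^2)$.
The remaining neurons have probability $O(\delta)$, and $|H_l(p)|\le2|p|$.
Since $m(0)=0$, we get $m=O(\delta)$ and $k-k(0)=O(\delta^3)$.
The bounds on $k$ therefore persist up to $t_*$.
By \eqref{eq:normal}, the neurons in the cores and gaps approach their own walls with speed at least $c\delta^{3/2}$, starting at distance $O(\delta)$.
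For a large constant $C_*$, all of them have arrived at time $t_*$.

\emph{Step 4: Growth.}
For $t\ge t_*$, the function $H_2$ vanishes at the core neurons and $H_1$ vanishes at the bulk neurons.
The chain rule gives $\dot m_l=\Theta_lk_l$, where $\Theta_1k_1^2$ and $\Theta_2k_2^2$ are the contributions of these two groups to $\|\dot w\|^2$.
Set $I_l=\int_{t_*}^tk_l$.

A bulk neuron satisfies $k_2|a|\le|\dot w|\le Ck_2|w|$.
Hence, $|a|\asymp1$ and $\Theta_2\asymp1$ while $I_2$ is below a small constant.
As $m_2<m_2^\star$, it follows that $I_2=O(\sqrt\delta)$ throughout.
A core neuron satisfies $\frac{\mathrm d}{\mathrm dt}|a|=k_1|p|$ and $\frac{\mathrm d}{\mathrm dt}|p|=k_1|a|$, so that
\begin{equation}\label{eq:growth}
|a|\pm|p|=\mathrm e^{\pm I_1}\bigl(|a_0|\pm|p_0|+O(\delta^2)\bigr).
\end{equation}
It contributes $|a||p|$ to $m_1$.
Since $m_1<m_1^\star$, the integral $I_1$ is bounded and $c\delta\le\Theta_1\le C$.

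The off-diagonal entries of $\mathsf Q$ are negative, which gives $\dot k_l\ge-\mathsf Q_{ll}\Theta_lk_l$.
Thus, $k_l$ stays above a decaying exponential, and $t_{\max}=\infty$.
Further, $\frac{\mathrm d}{\mathrm dt}(k\cdot\mathsf Q^{-1}k)=-2\sum_l\Theta_lk_l^2$.
Hence, $k\to0$, $m\to m^\star$, and $w$ converges, all exponentially fast.

In the limit, $m_2=m_2^\star$ yields $I_2\asymp\sqrt\delta$.
As $p\cdot\tilde\nu$ decreases at a rate of at least $ck_2$ for the bulk neurons, iii) follows.
Likewise, $m_1=m_1^\star$ and \eqref{eq:growth} yield $\mathrm e^{I_1}\asymp\delta^{-1/4}$ and ii) with $B_0^2=m_1^\star/(2JP)$.
\end{proof}

\subsection{Reference Motion}\label{sec:Ref}
Next, we describe the motion that the probes will enforce.
Fix $\beta>0$ and $\vec c_1,\dots,\vec c_J\in\R^d$, independently of $\delta$.
We set
\begin{equation}\label{eq:params}
B_1=\frac\beta{PB_0\sqrt\delta}\asymp\delta^{-5/4},\qquad M=PB_1^2,\qquad\xi_j=\frac{(-1)^j\vec u_3+B_1^{-1}\Pi_U\vec c_j}{|(-1)^j\vec u_3+B_1^{-1}\Pi_U\vec c_j|}
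\end{equation}
for $j=1,\dots,J$, and $\xi_{j+J}=-\xi_j$.
None of these depends on $\alpha$.
As $J$ is odd, $\xi_j=(-1)^j\vec u_3+o(1)$ for all $j$.

For the neurons of core $j$, we write $p=p_\parallel\vec n(\pi j/J)+p_\perp\vec n(\pi j/J+\pi/2)$ and $q_\parallel=q\cdot\xi_j$.
The conditional expectation over these neurons is denoted by $\langle\cdot\rangle$.
Starting from $w^\circ$ at $s=0$, we let
\begin{equation}\label{eq:ref}
\partial_sa=q_\parallel-\psi p_\perp,\qquad\partial_sq_\parallel=a,\qquad\partial_sp_\perp=-\psi a,\qquad\psi=\frac{\langle q_\parallel p_\perp\rangle}{\langle a^2+p_\perp^2\rangle}.
\end{equation}
All other coordinates, and all bulk neurons, stay fixed.
By Proposition~\ref{prop:fast}\,i), the functions $\psi(s)$ and $Z(s)=P\langle aq_\parallel\rangle$ are the same for all cores.
For the same reason, the law in each core is invariant under
\begin{equation}\label{eq:flip}
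(a,p_\parallel,p_\perp,q)\mapsto(-a,p_\parallel,-p_\perp,-q)
\end{equation}
and under the sign change of $q-q_\parallel\xi_j$.
In particular, $P\langle aq\rangle=Z\xi_j$.

\begin{lemma}[Stretching a core]\label{lem:ref}
For small $\delta$, the solution of \eqref{eq:ref} exists for all $s\ge0$.
It keeps $\langle ap\rangle$ constant and satisfies $Z(0)=0$, $\partial_sZ\ge P\langle a^2\rangle$, and $p_\perp/p_\perp^\circ\le1$.
Uniformly in $s$, it holds that
\begin{equation}\label{eq:asym}
\frac a{a^\circ\cosh s}=1+o(1),\qquad\frac{q_\parallel}{a^\circ\cosh s}=\tanh s+o(1),\qquad\frac{p_\perp}{p_\perp^\circ}=\frac1{\cosh s}+o(1).
\end{equation}
\end{lemma}
\begin{proof}
We work on the maximal interval on which $a/(a^\circ\cosh s)\in[\frac12,2]$ for all core neurons.
By \eqref{eq:flip}, $\langle ap_\parallel\rangle=0$, and the choice of $\psi$ makes $\langle ap_\perp\rangle$ constant.
Since $p_\perp^\circ=(1+o(1))\delta a^\circ$, this constant is $(1+o(1))\delta\langle(a^\circ)^2\rangle$.
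The moments $\langle aq_\parallel\rangle$ and $\langle q_\parallel p_\perp\rangle$ vanish at $s=0$ and satisfy
\[
\partial_s\langle aq_\parallel\rangle=\langle a^2\rangle+\langle q_\parallel^2\rangle-\psi\langle q_\parallel p_\perp\rangle\ge\langle a^2\rangle,\qquad\partial_s\langle q_\parallel p_\perp\rangle=\langle ap_\perp\rangle-\psi\langle aq_\parallel\rangle,
\]
where we used the Cauchy--Schwarz inequality.
Hence, $0\le\langle q_\parallel p_\perp\rangle\le s\langle ap_\perp\rangle$ and $0\le\psi\le8\delta s/\cosh^2s$.
This gives $p_\perp/p_\perp^\circ\le1$, the bound $I(s)\coloneqq\int_0^s\psi\cosh=O(\delta)$, and $p_\perp=O(\delta|a^\circ|)$.

By variation of constants, $(a,q_\parallel)$ differs from $a^\circ(\cosh s,\sinh s)$ in each entry by at most $(|q_0|+\int_0^s\psi|p_\perp|)\cosh s=o(1)|a^\circ|\cosh s$.
This proves the first two relations in \eqref{eq:asym} and global existence.
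It also gives $p_\perp=a^\circ(\delta-I+o(\delta))$.
Inserting this into the conserved quantity $\langle ap_\perp\rangle$, we find $\delta-I=\delta/\cosh s+o(\delta)$, which is the third relation.
\end{proof}

Thus, every neuron stays in the closure of its home and away from its opposite wall, and the anchors remain interpolated.
Let $s_\infty$ be the solution of $Z(s_\infty)=M$, and let $\bar w_\infty$ be the state at $s_\infty$.
Since $B_1/B_0\to\infty$, we infer from \eqref{eq:asym} that $B_0\cosh s_\infty=(1+o(1))B_1$.
The core neurons of $\bar w_\infty$ therefore satisfy
\begin{equation}\label{eq:final}
|a|=(1+o(1))B_1\Gamma,\quad q_\parallel=(1+o(1))a,\quad p_\parallel=(1+o(1))B_0\Gamma,\quad p_\perp=o(\delta p_\parallel).
\end{equation}

\begin{lemma}[Output]\label{lem:output}
Uniformly in $x\in K$ and $\alpha\in[\alpha_-,\alpha_+]$, it holds that
\[
f_{\bar w_\infty}(x)=\beta\sum_{j=1}^J\cos\Bigl(\frac{\pi j}J\Bigr)\,\Sigma\Bigl(\frac{\vec c_j\cdot x}{\alpha|x|}\Bigr)+o(1).
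\]
\end{lemma}
\begin{proof}
The bulk neurons have probability $1-O(\delta)$ and moved by $O(\sqrt\delta)$.
As $f_{w_0}=0$, they contribute $O(\sqrt\delta)$.
Core $j+J$ is the image of core $j$ under $b\mapsto-b$, so that the two together contribute $P\langle a|b\cdot x|\rangle$.
We write $b\cdot x=u+Y$ with $u=\sqrt\delta\cos(\pi j/J)\,p_\parallel\ne0$.
The map \eqref{eq:flip} fixes $u$ and changes the signs of $a$ and $Y$.
With $\sat$ denoting the projection onto $[-1,1]$, this gives the exact identity
\[
P\langle a|b\cdot x|\rangle=\frac P2\bigl\langle a(|u+Y|-|u-Y|)\bigr\rangle=\bigl\langle P|a|u\,\sat\bigl(\sign(a)Y/|u|\bigr)\bigr\rangle.
\]
By \eqref{eq:params} and \eqref{eq:final}, we have $P|a|u=(1+o(1))\beta\cos(\pi j/J)\Gamma^2$ and $u=O(\delta^{1/4})$.
Moreover, $\vec u_3\cdot x=0$ implies that $B_1\,\xi_j\cdot x=\vec c_j\cdot x+o(1)$.
As $q-q_0$ is parallel to $\xi_j$, we obtain
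\[
\sign(a)Y=\Gamma\,\vec c_j\cdot x+\sign(a)\,q_0\cdot x+o(1).
\]
Within the core, the pair $(\Gamma,\sign(a)\,q_0\cdot x)$ has the law of $(\Gamma,\alpha|\Pi_Ux|\,b^3)$ under $\mu_0$, and $|\Pi_Ux|=|x|+o(1)$.
The law of $b^3/\Gamma$ has no atoms, so that its distribution function is uniformly continuous.
The claim now follows from \eqref{eq:Sigma}.
\end{proof}

\subsection{Slow Phase}
From now on, $\delta$ is fixed, small, and such that \eqref{eq:teacher} holds.
Constants may depend on it.
For a core or bulk sector $\ell$, let $\chi_{i\ell}=1$ if $p\cdot z_i>0$ in this sector, and $\chi_{i\ell}=0$ otherwise.
Partners have the same coefficients $\chi_{i\ell}$.
The four anchors $(j,l)$ with a given $j$ have the same coefficients on all bulk sectors.
Among the cores, they are active on $j-J+1,\dots,j$ if $l>0$, and on $j-J,\dots,j-1$ if $l<0$.

For $i=(j,l)$, let $S_i$ be the sum of the vectors $\xi_{j'}$ over the cores $j'$ on which $i$ is active.
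As $j$ is even and $J$ is odd, $S_i$ is close to $\sign(l)\,\vec u_3$.
We choose a unit vector $\zeta_i^\perp=\zeta^\perp_{i^*}\in U$ orthogonal to $S_i$ and define
\[
\gamma_i=\bigl(\sign(l)\,\xi_j\cdot S_i\bigr)^{1/2}>0,\qquad\zeta_i=\frac{\sigma_i\sign(l)}{\gamma_i}\,\xi_j+\zeta_i^\perp,\qquad\varrho^0_i=\sigma_i\gamma_iM.
\]
The vectors $\zeta_i$ and $\zeta_{i^*}$ are linearly independent, and
\begin{equation}\label{eq:zeta}
\zeta_i\cdot S_i=\sigma_i\gamma_i,\qquad\sigma_i\gamma_i\zeta_i+\sigma_{i^*}\gamma_{i^*}\zeta_{i^*}=2\sign(l)\,\xi_j.
\end{equation}
For small $\eta>0$, let $\vartheta_i=\delta^{-3/4}(\eta\gamma_iM)^{1/2}$.
Let $\mathsf A=\mathrm{Id}+O(\sqrt\eta)$ be the symmetric matrix with $(\mathsf Ay)_i=y_i+\vartheta_iy_{i^*}$.
The \emph{probes} and their labels, which are computed from \eqref{eq:teacher}, are
\begin{equation}\label{eq:probes}
\tilde x_i=z_i+\vartheta_iz_{i^*}+\eta\zeta_i,\qquad\tilde y_i=f^\star(\tilde x_i)=(\mathsf Ay)_i+\eta\varrho_i^0.
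\end{equation}
Our sample $D_{\eta,\omega}$ consists of the $4J$ anchors $(z_i,y_i)$ and the $4J$ points $(\sqrt\omega\,\tilde x_i,\sqrt\omega\,\tilde y_i)$.
By homogeneity, it is labeled by $f^\star$, and the probes enter the loss with the weight $\omega$.
It does not depend on $\alpha$.
We continue to write $e$ for the residuals at the anchors.

\begin{lemma}[Separation of the phases]\label{lem:sep}
Fix $\eta$ and let $\omega\to0$.
At the time $t=\omega^{-1/2}$, every flow for $D_{\eta,\omega}$ satisfies $\|w_t-w^\circ\|_\infty\to0$ and $|e|=O(\omega)$.
\end{lemma}
\begin{proof}
While the neurons are bounded, the probes add a force of size $O(\omega)$.
On a fixed interval $[0,t_0]$, the inequalities \eqref{eq:normal} are uniformly strict along the flow for the anchors.
Hence, \eqref{eq:confined} and \eqref{eq:compare} hold with additional terms $O(\omega)$, and the two flows stay $O(\omega)$-close on $[0,t_0]$.
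For large $t_0$ and then small $\omega$, both $\|w_{t_0}-w^\circ\|_\infty$ and $|e(t_0)|$ are therefore as small as we wish.

Under $w^\circ$, each wall carries a positive fraction of the neurons, away from the origin.
Further, $h_e$ vanishes on all walls only if $e=0$.
In a fixed $\|\cdot\|_\infty$-neighborhood of $w^\circ$, we thus have $\|\dot w\|\ge\|\dot a\|\ge c|e|-C\omega$.
Together with Lemma~\ref{lem:basic}\,ii), this yields
\[
\frac{\mathrm d}{\mathrm dt}\frac{|e|^2}2\le-\|\dot w\|^2+C\omega\|\dot w\|\le-c|e|^2+C\omega^2.
\]
Hence, $|e(t)|\le|e(t_0)|\mathrm e^{-c(t-t_0)}+C\omega$.
Between the times $t_0$ and $\omega^{-1/2}$, each neuron moves by at most $C|e(t_0)|+C\sqrt\omega$.
In particular, the flow stays in that neighborhood, and the claim follows.
\end{proof}

\begin{proposition}[Tracking]\label{prop:slow}
For every $\varepsilon>0$, there are $\eta,\omega>0$ such that, for all $\alpha\in[\alpha_-,\alpha_+]$, every flow for $D_{\eta,\omega}$ converges in $\|\cdot\|$ to an interpolant $w_\infty$ with $\|w_\infty-\bar w_\infty\|\le\varepsilon$.
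Moreover, the law $\mu_\infty$ of $w_\infty$ satisfies $\mathcal G(\mu_\infty,D_{\eta,\omega})>0$.
\end{proposition}
\begin{proof}
We use the slow time $\tau=\omega\eta^2(t-\omega^{-1/2})$ and denote derivatives in $\tau$ by a prime.
Given $\eta$, Lemma~\ref{lem:sep} allows us to choose $\omega\le\eta^2$ such that
\begin{equation}\label{eq:start}
\|w-w^\circ\|_\infty\le\eta^2\quad\text{and}\quad|e|\le\sqrt\omega\,\eta^2\qquad\text{at }\tau=0.
\end{equation}
Below, constants do not depend on $\eta$ and $\omega$.
We introduce
\[
\varrho_i=\frac{\tilde y_i-f_w(\tilde x_i)}\eta,\qquad\lambda=\frac e{\omega\eta^2},\qquad\kappa=\lambda+\frac{\mathsf A\varrho}\eta,\qquad\mathcal E=\frac{\mathcal L}{\omega\eta^2}=\frac{|e|^2}{2\omega\eta^2}+\frac{|\varrho|^2}2,
\]
so that $\mathcal E'=-\|w'\|^2$.
A neuron that has the activation pattern $\chi_{i\ell}$ at the anchors and at the probes solves $a'=v_\ell\cdot b$ and $b'=av_\ell$, where
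\begin{equation}\label{eq:v}
v_\ell=\sum_i\chi_{i\ell}(\kappa_iz_i+\varrho_i\zeta_i).
\end{equation}
The vectors $v_\ell$ on the two sides of a gap differ by $\pm(\kappa_iz_i+\kappa_{i^*}z_{i^*}+\varrho_i\zeta_i+\varrho_{i^*}\zeta_{i^*})$.
These four vectors are linearly independent, which implies that
\begin{equation}\label{eq:inj}
|\kappa|+|\varrho|\le C\max_\ell|v_\ell|.
\end{equation}
Finally, with $\ell$ the home of the neuron, we set $F_i=\E[\chi_{i\ell}\,a\,p\cdot z_i]$ and $\Phi_i=\E[\chi_{i\ell}\,a\,q\cdot\zeta_i]$.

\emph{Step 1: The reference in slow time.}
Let $\bar w(\tau)$ be the solution of \eqref{eq:ref} at $s=s(\tau)$, where $s'=2(M-Z(s))$ and $s(0)=0$.
Bars refer to this motion.
As $\partial_sZ$ is bounded above and below on $[0,s_\infty]$, the difference $M-Z$ lies between two decaying exponentials, and $\bar w(\tau)\to\bar w_\infty$ exponentially.
By Lemma~\ref{lem:ref} and \eqref{eq:zeta},
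\[
\bar F=y,\qquad\bar\Phi_i=\sigma_i\gamma_iZ,\qquad\bar\varrho_i\coloneqq\varrho^0_i-\bar\Phi_i=\sigma_i\gamma_i(M-Z).
\]
The reference solves $\bar a'=\bar v_\ell\cdot\bar b$ and $\bar b'=\bar a\bar v_\ell$, with $\bar v_\ell=s'(\xi_j-\psi\,\vec n(\pi j/J+\pi/2))$ on core $j$ and $\bar v_\ell=0$ on the bulk.
These vectors have the form \eqref{eq:v}.
Indeed, by \eqref{eq:zeta} and the description of the $\chi_{i\ell}$, their components in $U$ equal $\sum_i\chi_{i\ell}\bar\varrho_i\zeta_i$.
Their components in $V$ are the gradients of $-s'\psi\sin(\delta)H_1$, which equals $h_{\bar\kappa}$ for a bounded vector $\bar\kappa$.
It follows that
\begin{equation}\label{eq:refenergy}
\|\bar w'\|^2=\bar\kappa\cdot\bar F'+\bar\varrho\cdot\bar\Phi'=-\tfrac12(|\bar\varrho|^2)'.
\end{equation}

\emph{Step 2: Activation patterns.}
Fix a horizon $T$, on which the constants in Steps 2--4 may depend.
The normals $\nu$ and $\tilde\nu$ now refer to the home sector.
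Let $[0,T_*]\subset[0,T]$ be the maximal interval on which all neurons satisfy
\begin{equation}\label{eq:stop}
|w-\bar w|\le c_0\qquad\text{and}\qquad p\cdot\nu\le\eta^{3/4}.
\end{equation}
Here, $c_0$ is so small that the first condition implies $|a|\ge c$, $p\cdot\tilde\nu\le-c$, and $\sigma_i(\varrho^0_i-\Phi_i)\ge c$ for all $i$.
Until the end of Step 4, we work on $[0,T_*]$.

Consider a neuron with home $\ell$ whose own wall belongs to the anchor $i$, so that $\nu=(1-2\chi_{i\ell})z_i$.
For $k\ne i$ and small $\eta$, we have $(2\chi_{k\ell}-1)\,p\cdot z_k\ge c$.
The neuron thus has the pattern $\chi_{k\ell}$ at $z_k$ and at $\tilde x_k$.
The same holds at $\tilde x_i$, because
\[
(2\chi_{i\ell}-1)\,b\cdot\tilde x_i\ge-\eta^{3/4}+c\vartheta_i-C\eta>0.
\]
At $z_i$, we have $(p\cdot z_i)^+=\chi_{i\ell}\,p\cdot z_i+(p\cdot\nu)^+$.
Therefore,
\begin{equation}\label{eq:slow}
a'=v_\ell\cdot b-\frac Ra(p\cdot\nu)^+,\qquad b'=av_\ell-R\nu,\qquad R=-|a|\sigma_i\lambda_i\chi,
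\end{equation}
where $\chi\in[0,1]$ equals $0$ if $p\cdot\nu<0$ and $1$ if $p\cdot\nu>0$.
Let $\Lambda_i\ge0$ be the contribution to $\E[|a|(p\cdot\nu)^+]$ of the neurons whose own wall belongs to $i$.
Then, $f_w(z_i)=F_i+\sigma_i\Lambda_i$ and $f_w(\tilde x_i)=(\mathsf AF)_i+\eta\Phi_i$.
With \eqref{eq:probes}, this reads
\begin{equation}\label{eq:rho}
(y-F)_i=e_i+\sigma_i\Lambda_i,\qquad\varrho=\varrho^0-\Phi+\mathsf A(y-F)/\eta.
\end{equation}
By \eqref{eq:start}, we get $\mathcal E(0)=\frac12|\varrho^0|^2+O(\eta)$.
As $\mathcal E$ is nonincreasing, we conclude that
\begin{equation}\label{eq:apriori}
\int_0^{T_*}\|w'\|^2\dx\tau\le C,\qquad|\varrho|\le C,\qquad|e|\le C\eta^2,\qquad|y-F|\le C\eta.
\end{equation}
By \eqref{eq:slow}, the components of $b'$ and $av_\ell$ orthogonal to $\nu$ agree.
Each home contains a positive fraction of neurons of either sign, and their two normals $\nu$ are not parallel.
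Hence, $|v_\ell|\le C\|w'\|$ for all $\ell$, and $|\kappa|\le C\|w'\|$ by \eqref{eq:inj}.

\emph{Step 3: The probes keep the gaps empty.}
From \eqref{eq:rho}, \eqref{eq:apriori}, and $\Lambda_i\ge0$, we obtain
\[
\sigma_i(\mathsf A\varrho)_i\ge\sigma_i(\varrho^0_i-\Phi_i)+\Lambda_i/\eta-C\sqrt\eta\ge c.
\]
By the definition of $\kappa$, this gives the key inequality
\begin{equation}\label{eq:key}
-\sigma_i\lambda_i\ge c/\eta-C\|w'\|.
\end{equation}
By Young's inequality, the negative part of $R$ satisfies $R^-\le C\eta\|w'\|^2$.
In the same way, whenever $p\cdot\nu>0$, we have
\[
(p\cdot\nu)'\le C\|w'\|-c/\eta\le C\eta\|w'\|^2-c/(2\eta).
\]
We integrate this and use \eqref{eq:start} and \eqref{eq:apriori}.
It follows that every neuron satisfies $p\cdot\nu\le C\eta$ and spends at most the time $C\eta^2$ in $\{p\cdot\nu>0\}$.
Further, integrating $(p\cdot\nu)'=av_\ell\cdot\nu-R$ shows that $\int R$ is bounded.
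Altogether,
\begin{equation}\label{eq:leak}
\int_0^{T_*}R^-\dx\tau\le C\eta,\qquad\int_0^{T_*}(|R|+|w'|)\dx\tau\le C,\qquad\int_0^{T_*}|y-F|\dx\tau\le C\eta^2.
\end{equation}

\emph{Step 4: Comparison with the reference.}
If $R>0$, then $p\cdot\nu\ge0\ge\bar p\cdot\nu$.
Hence, \eqref{eq:slow} gives for each neuron
\begin{equation}\label{eq:rel}
\tfrac12\bigl(|w-\bar w|^2\bigr)'\le(v_\ell-\bar v_\ell)\cdot(ab-\bar a\bar b)+(a-\bar a)(v_\ell+\bar v_\ell)\cdot(b-\bar b)+C(R^-+\eta|R|).
\end{equation}
By \eqref{eq:v} and \eqref{eq:rho}, the expectation of the first term on the right is
\[
(\kappa-\bar\kappa)\cdot(F-y)-|\Phi-\bar\Phi|^2+(\Phi-\bar\Phi)\cdot\mathsf A(y-F)/\eta.
\]
Due to \eqref{eq:apriori} and \eqref{eq:leak}, its positive part has integral $O(\eta)$.
The second term in \eqref{eq:rel} is at most $C(1+\|w'\|)|w-\bar w|^2$, and the third has integral $O(\eta)$.
Gr\"onwall's lemma yields $\|w-\bar w\|\le C\sqrt\eta$.

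To control each neuron, let $\langle\cdot\rangle$ now denote the mean over the neurons with a given home $\ell$ and a given sign.
For a unit vector $\vec t$ orthogonal to their normal $\nu$, \eqref{eq:slow} implies that
\[
(v_\ell-\bar v_\ell)\cdot\vec t=\frac{\langle(b-\bar b)\cdot\vec t\rangle'-\langle a-\bar a\rangle\,v_\ell\cdot\vec t}{\langle\bar a\rangle}.
\]
The denominator is smooth and bounded away from zero.
We integrate by parts and use both signs to get $|\int_0^\tau(v_\ell-\bar v_\ell)|\le C\sqrt\eta$ for $\tau\le T_*$.
By \eqref{eq:leak}, the total variation of $ab-\bar a\bar b$ is bounded for each neuron.
Another integration by parts thus bounds the integral over $[0,\tau]$ of the first term in \eqref{eq:rel} by $C\sqrt\eta$.
Gr\"onwall's lemma now gives $\|w-\bar w\|_\infty\le C\eta^{1/4}$.

For small $\eta$, both inequalities in \eqref{eq:stop} are therefore uniformly strict, and $T_*=T$.
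We integrate $\|w'\|^2\ge\|\bar w'\|^2+2\E[\bar w'\cdot(w-\bar w)']$, the last term by parts.
With \eqref{eq:refenergy}, we arrive at
\begin{equation}\label{eq:atT}
\|w(T)-\bar w(T)\|\le C\sqrt\eta,\qquad\mathcal E(T)\le\tfrac12|\bar\varrho(T)|^2+C\sqrt\eta.
\end{equation}

\emph{Step 5: Convergence.}
By \eqref{eq:final} and Proposition~\ref{prop:fast}\,iii), each core and each bulk sector contains a fixed positive fraction of the neurons of $\bar w_\infty$ at a fixed positive distance from all walls.
By Chebyshev's inequality, there is $r_0>0$ with the following property for small $\eta$.
If $\|w-\bar w_\infty\|\le r_0$, then, for each $\ell$, a fixed positive fraction of the neurons has $|a|\ge c$ and the pattern $\chi_{i\ell}$, with strict signs, at all data points.
For such $w$, we get $\max_\ell|v_\ell|\le C\|w'\|$.
Since $|e|/(\sqrt\omega\,\eta)=\sqrt\omega\,|\eta\kappa-\mathsf A\varrho|$, \eqref{eq:inj} implies that
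\[
\mathcal E\le C_0^2\|w'\|^2.
\]
Neither $r_0$ nor $C_0$ depends on $T$, $\eta$, or $\omega$.
By \eqref{eq:atT}, we can choose first $T$ large and then $\eta$ small such that
\[
\|w(T)-\bar w_\infty\|+2C_0\mathcal E(T)^{1/2}<\min(r_0,\varepsilon).
\]
By Lemma~\ref{lem:basic}\,iii), applied in slow time, the flow stays within this distance of $\bar w_\infty$, has finite length, and its loss tends to zero.

Finally, any vector $r$ in \eqref{eq:Gram} can be written as $(e,\sqrt\omega\,\eta\varrho)$.
For the pattern of sector $\ell$, the sum in \eqref{eq:Gram} equals $\omega\eta^2v_\ell$.
By \eqref{eq:inj}, these sums all vanish only for $r=0$.
As each pattern has positive probability under $\mu_\infty$, we get $\mathcal G(\mu_\infty,D_{\eta,\omega})>0$.
\end{proof}

\section{Comparison of the Static and Dynamic Paths}\label{sec:Compare}

\subsection{Universality}
We can now combine Lemma~\ref{lem:dense} with the construction of Section~\ref{sec:Steer}.

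\begin{theorem}[Universality of the dynamic scaling path]\label{thm:main}
Let $d\ge5$, and let $f^\star$ be a teacher from Lemma~\ref{lem:teacher}.
Let $\mu_0$ be admissible, $K$ as in \eqref{eq:K}, and $0<\alpha_-\le\alpha_+<\infty$.
For every $g\in C([\alpha_-,\alpha_+]\times K)$ and $\varepsilon>0$, there is a finite sample $D$, with inputs $x_i$ in the unit ball and labels $f^\star(x_i)$, that has the following property.
For every $\alpha\in[\alpha_-,\alpha_+]$, every gradient flow for $D$ that starts at $\mu_0^\alpha$ converges to a NN $f_\infty^\alpha$ that interpolates $D$ and satisfies
\[
\max_{x\in K}\,\lvert f_\infty^\alpha(x)-g(\alpha,x)\rvert<\varepsilon.
\]
\end{theorem}
\begin{proof}
The map $(\alpha,x)\mapsto x/(\alpha|x|)$ is continuous and injective on $[\alpha_-,\alpha_+]\times K$, and the fourth coordinate of its values is positive.
By Lemma~\ref{lem:dense}, $g$ is within $\varepsilon/4$ of a finite sum
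\[
\sum_{k=1}^N\beta_k\,\Sigma\Bigl(\frac{\tilde{\vec c}_k\cdot x}{\alpha|x|}\Bigr).
\]
Since $\Sigma$ is odd, we can assume that all $\beta_k>0$.
For odd $J$, set $\beta=\sum_k\beta_k/\sum_{j=1}^J|\cos(\pi j/J)|$, which tends to zero as $J\to\infty$.
We split $\{1,\dots,J\}$ into $N$ consecutive blocks such that the sum of $\beta|\cos(\pi j/J)|$ over the $k$th block is within $2\beta$ of $\beta_k$.
On this block, we let $\vec c_j=\sign(\cos(\pi j/J))\,\tilde{\vec c}_k$.
As $|\Sigma|\le1$, the sum in Lemma~\ref{lem:output} is within $\varepsilon/2$ of $g$ if $J$ is large.

Next, we choose $\delta$ from Lemma~\ref{lem:teacher} so small that the results of Section~\ref{sec:Steer} apply and that the error in Lemma~\ref{lem:output} is below $\varepsilon/4$.
The gradient of $a(b\cdot x)^+$ has norm at most $|x||w|$, so that
\begin{equation}\label{eq:lip}
|f_w(x)-f_{\hat w}(x)|\le|x|\,\|w-\hat w\|\bigl(\|\hat w\|+\tfrac12\|w-\hat w\|\bigr).
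\end{equation}
Hence, Proposition~\ref{prop:slow} provides $\eta$ and $\omega$ such that $|f_{w_\infty}-f_{\bar w_\infty}|<\varepsilon/4$ on $K$ for all $\alpha$.
We take $D=D_{\eta,\omega}$.
\end{proof}

The sample size $8J$ stays the same if $g$ and $\varepsilon$ are multiplied by a common factor.
Thus, the limits of gradient flow are unbounded already on samples of $f^\star$ of a fixed size.

\begin{corollary}[Perturbations and finite width]\label{cor:stable}
Let $D$ be the sample constructed for Theorem~\ref{thm:main}, and fix a ball that contains the support of $\mu_0$.
The conclusion of the theorem holds for all samples of the same size close to $D$, and all initial laws on this ball that are weakly close to $\mu_0$.
In particular, if the neurons are drawn independently from $\mu_0$ and multiplied by $\alpha$, then it holds almost surely for all sufficiently large widths, simultaneously for all $\alpha\in[\alpha_-,\alpha_+]$.
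\end{corollary}
\begin{proof}
Otherwise, the conclusion fails for some flows $w^k$ with $(D^k,\mu^k,\alpha_k)\to(D,\mu_0,\alpha)$.
By Lemma~\ref{lem:basic}\,i), we can assume that they converge in law to a flow for $D$ that starts at $\mu_0^\alpha$.
Let $\mu_\infty$ be the limit of this flow.
By Proposition~\ref{prop:slow} and lower semicontinuity, $\mathcal G\ge c>0$ for all samples near $D$ and all laws in a $W_2$-ball around $\mu_\infty$.
For large $t$ and then large $k$, the law of $w^k_t$ is arbitrarily close to $\mu_\infty$, and its loss is arbitrarily small.
By Lemma~\ref{lem:basic}\,iii), $w^k$ then converges to an interpolant whose law tends to $\mu_\infty$ in $W_2$ as $k\to\infty$.
In view of \eqref{eq:lip} and the continuity of $g$, this is a contradiction.
The last claim follows from the weak convergence of empirical measures.
\end{proof}

\begin{remark}
The small length of the probes only serves as a weight in the loss.
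By Corollary~\ref{cor:stable}, we can make all squared lengths rational.
Up to a rescaling of time, the same flow is then generated by inputs on the unit sphere, each of which is repeated a suitable number of times.
\end{remark}

\subsection{Implications for the Scaling Path}
In contrast to the dynamic path, the static path is controlled by the teacher.

\begin{lemma}[Static bound]\label{lem:static}
On every sample labeled by $f^\star$ and for every $\alpha\ge0$, the solutions of \eqref{eq:static} satisfy $W_2^2(\mu_\alpha^*,\mu_0^\alpha)\le\varepsilon_0$.
Consequently, $|f_{\mu^*_\alpha}(x)|\le|x|(C\alpha\sqrt{\varepsilon_0}+\varepsilon_0/2)$, where $C^2$ is the second moment of $\mu_0$.
\end{lemma}
\begin{proof}
Let $f_\mu=f^\star$, and let $\tilde\mu_t$ be the image of $\mu$ under $w\mapsto w/\sqrt t$.
As $f_{\mu_0^\alpha}=0$, the measure $(1-t)\mu_0^\alpha+t\tilde\mu_t$ also represents $f^\star$.
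Its $W_2$-distance from $\mu_0^\alpha$ is at most $C\alpha\sqrt t+(\int|w|^2\dx\mu)^{1/2}$.
We let $t\to0$, take the infimum over $\mu$, and apply \eqref{eq:lip}.
\end{proof}

Since $\varepsilon_0$ is arbitrary, there are samples whose scaling path is uniformly close to zero on $[\alpha_-,\alpha_+]\times K$, while their dynamic path follows any prescribed $g$.
Three choices of $g$ answer the questions from Section~\ref{sec:Intro}.
\begin{itemize}
\item For large $g$, \eqref{eq:lip} shows that gradient flow ends arbitrarily far from its initialization, although an interpolant lies within the distance $\sqrt{\varepsilon_0}$.
This happens at every scale.
By Remark~\ref{rem:NTK}, no finite scale guarantees lazy training in terms of the NTK norm and the variation norm of the teacher alone.
\item If $g$ oscillates rapidly in $\alpha$, then so does the dynamic path.
It has no modulus of continuity that is uniform over the samples of $f^\star$.
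\item For $g(\alpha,x)=f^\star(x)+E(\alpha)$ with $E\ge0$ continuous, the root-mean-square error under any test distribution on $K$ is within $\varepsilon$ of $E(\alpha)$.
In particular, the best and the worst scale can be placed anywhere in the interval.
\end{itemize}

\section{Conclusions}\label{sec:Concl}
We have shown that the limit of gradient flow for wide 2-layer ReLU NNs can depend on the initialization scale in an essentially arbitrary way, even if the labels come from one fixed and simple teacher and the training loss tends to zero.
Any general theorem that relates this limit to the scaling path must therefore make assumptions about the training inputs.

The result is a worst-case statement.
Our samples are badly conditioned, the test set is disjoint from the training inputs, and we give no bounds on the training time or on the width in Corollary~\ref{cor:stable}.
The proof also needs the gaps to become completely empty, which is why we assume compact support and output weights away from zero.
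It remains open whether the same universality holds for an untruncated Gaussian initialization, and how much of it survives when training and test inputs are drawn from one regular distribution.

\end{document}
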